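# Solving State Constrained Linear Control Problems to High Accuracy is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive function space methods aim at solving optimal control problems to high accuracy without prior knowledge of the switching structure. We determine the worst case complexity of this task for strictly feasible convex problems with linear dynamics, polyhedral constraints, polynomial data, and given a-priori bounds. Computing $n$ binary digits of the optimal value is PSPACE-complete. Hardness holds for separated continuous linear programs with ten states and arbitrarily many controls. It also holds for time invariant linear problems of fixed dimensions whose horizon is written in binary.

The main result concerns one fixed problem. It has integrator dynamics, box constrained controls, and linear state constraints whose polynomial coefficients degenerate at the final time. Its cost may be taken linear, or strictly convex in the control. Unless P = PSPACE, its $\varepsilon$-optimal trajectories cannot be evaluated in time polynomial in $\log(1/\varepsilon)$, and the same obstruction applies to central path following. For linear cost, its switching structure encodes a PSPACE-complete set.

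**Keywords:** numerical optimal control, state constraints, continuous linear programming, central path, computational complexity

**MSC (2020):** 49M25, 65Y20, 68Q17, 90C51, 90C60

## 1 Introduction

Indirect methods solve optimal control problems very accurately once the sequence of subarcs is known. Direct methods do not need this information, but Berkmann and Pesch [4] doubted that they could reach the same resolution. Weiser and Deuflhard [20] proposed to obtain both advantages by following the central path in function space and adapting the mesh in the innermost loop. Their convergence theory covers control constraints, while their computations suggest a much wider scope. This raises a basic question. Can a convex control problem with state constraints be solved, without knowledge of its switching structure, with an effort polynomial in the number of digits?

Several parts of this program have been carried out. Convergence of interior point methods in function space has been studied by Weiser [19] and Malisani [15]. Error estimates for state constrained problems are available under independence and coercivity conditions (see Dontchev and Hager [7]). These results do not give a polynomial bound on the total work.

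The question already arises for the continuous linear programs of Bellman [3]. In the *separated* case, solutions with finitely many breakpoints exist for suitable data (Pullan [17]). Algorithms are due to Luo and Bertsimas [14] and Weiss [21], among others. Fleischer and Sethuraman [8] give approximation schemes whose work is polynomial in the reciprocal of the relative error.

The closest lower bounds known to us are of two kinds. Certain problems of flows over time with transit times are NP-hard (Klinz and Woeginger [13], Disser and Skutella [6]). There the network grows with the input. Kawamura [12] constructed a fixed Lipschitz initial value problem with a PSPACE-complete solution. There the computation is built into a non-analytic right-hand side. For fixed analytic initial value problems with polynomial time computable data no such effect occurs, see the discussion in [12].

The present paper answers the question negatively, unless P = PSPACE, in three settings:

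* separated continuous linear programs with ten states, the number of controls being part of the input (Theorem 3.1);
* time invariant linear problems with fixed numbers of states, controls, and constraints, the coefficients and the horizon being given in binary (Theorem 4.5);
* a *single* problem with integrator dynamics and state constraints depending polynomially on time, so that only the accuracy and the evaluation point vary (Theorem 5.1 and Corollary 5.2).

All these problems are convex and strictly feasible. In the third setting the state constraints degenerate at the final time, and no uniform inf-sup condition as in [20] is available. The results concern the dependence on the number of digits. They do not exclude work polynomial in $1/\varepsilon$.

We use two tools from complexity theory. One is the representation of polynomial space by long products of permutations, due to Barrington [1] and Cai and Furst [5]. The other is the arithmetic definability of linear time (Wrathall [22]). Their combination in Lemma 4.2 is a scaled version of an idea of Barrington, Immerman, and Straubing [2]. What is new is the realization of such computations by convex control problems, in a way that is stable enough to be visible in every nearly optimal trajectory.

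Section 2 fixes the problem class and gives the upper bound. Section 3 treats separated programs. In Section 4 a finite automaton is simulated with a fixed number of oscillators and linear inequalities. In Section 5 all instances of this simulation are placed one after another in a single finite time interval.

## 2 Problem Class and Upper Bound

We consider
$$
\min J=\int_0^T\big(c_y(t)^Ty+c_u(t)^Tu+\kappa|u|^2\big)\,dt
\quad\text{subject to}\quad
\begin{aligned}&\dot y=Ay+Bu,\quad u(t)\in U,\\ &C(t)y(t)+c_0(t)\ge0 .\end{aligned}
\tag{2.1}
$$
Each component of $y(0)$ is either prescribed or free. The matrices $A,B$ are constant, $U$ is a bounded polytope given by inequalities, and $0\le\kappa\le1$. The entries of $c_y,c_u,C,c_0$ are polynomials, given by their lists of coefficients. The optimal value is denoted by $V$. A feasible trajectory with $J\le V+\varepsilon$ is called *$\varepsilon$-optimal*.

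An instance consists of rational data and an integer $\Gamma$, all in binary, with the following property.

**(H)** We have $\|e^{tA}\|\le\Gamma$ on $[0,T]$. Among the feasible trajectories with $|y(0)|\le\Gamma$ there is an optimal one, and one that satisfies all state constraints with slack at least $1/\Gamma$.

The *value problem* is to compute $V$ up to an error $2^{-n}$, with $n$ given in unary. We call a task *PSPACE-complete* if it can be carried out in polynomial space, and every language in PSPACE can be decided in polynomial time with at most two calls to it.

**Proposition 2.1.** *Under (H), the value problem can be solved in polynomial space.*

*Proof.* Let $R,R'$ denote sufficiently large numbers whose logarithms are polynomial in the length of the instance. Put $h=T/2^k$. Call a sequence $y_0,\dots,y_{2^k}$ in the lattice $h^2\mathbb Z^{n_y}$ admissible if $y_0$ matches the prescribed initial values up to $h^2$ and there are $u_j\in U$ with
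$$
|y_j|\le R,\qquad C(jh)y_j+c_0(jh)\ge-Rh,\qquad |y_{j+1}-y_j-h(Ay_j+Bu_j)|_\infty\le Rh^2 .
$$
The cost of a step is $h$ times the integrand at $(jh,y_j,u_j)$, minimized over these $u_j$ and rounded to a multiple of $h^2$. It is obtained from a convex quadratic program.

Sample an optimal trajectory and average its control over each step. By Jensen's inequality, this gives an admissible sequence of cost at most $V+R'h$.

Conversely, an admissible sequence defines a piecewise constant control. Since $\|e^{tA}\|\le\Gamma$, the corresponding trajectory stays within $R'h$ of the sequence. After enlarging $R'$, it violates the state constraints by at most $R'h$. A convex combination with the strictly feasible trajectory, with weight $\Gamma R'h$ on the latter, is feasible. Hence the least cost of an admissible sequence is within $2^{-n}$ of $V$ for some polynomially bounded $k$.

This least cost is found by the recursion of Savitch [18]: enumerate the state at the midpoint and treat the two halves in turn. The depth is $k$, and each level stores polynomially many bits. □

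The same proof applies to fixed data in $\mathbb Q(\pi)$, since the tolerances absorb rounding errors in the data.

The lower bounds start from the PSPACE-complete problem of deciding a quantified Boolean formula $F=\exists\xi_1\forall\xi_2\cdots\forall\xi_\nu\,F_0$, with $\nu\ge2$ even.

**Lemma 2.2** ([1, 5]). *There are permutations $\psi_j$ of $\{1,\dots,5\}$, $0\le j<4^\nu$, computable from $(F,j)$ in polynomial time, whose successive application moves the point $1$ if and only if $F$ is true.*

*Proof.* $F$ is the value of a complete binary NAND tree of depth $\nu$ whose leaves carry the values of $F_0$. For each node and each 5-cycle $\alpha$ we construct a sequence whose product is $\alpha$ if the node is true, and the identity otherwise. A leaf needs one factor.

For an inner node, write $\alpha^{-1}=\beta\gamma\beta^{-1}\gamma^{-1}$ with 5-cycles $\beta,\gamma$. This is possible because some commutator of 5-cycles is a 5-cycle [1] and all 5-cycles are conjugate. Concatenate the sequences for (left child, $\beta$), (right child, $\gamma$), (left child, $\beta^{-1}$), (right child, $\gamma^{-1}$), and multiply the last factor by $\alpha$. The $j$-th factor at the root is found by following the base 4 digits of $j$. □

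## 3 Separated Continuous Linear Programs

**Theorem 3.1.** *Under (H), the value problem is PSPACE-complete for the programs*
$$
\min\int_0^1(c+tc')^Tu\,dt\quad\text{subject to}\quad \dot y=Bu,\quad y(0)=y_0,\quad y\ge0,\quad u\in U\subset\mathbb R_+^{n_u}
$$
*with $y(t)\in\mathbb R^{10}$ and $n_u$ part of the input.*

*Proof.* Given $F$, let $N=4^\nu=2^n$. We work on $[0,N]$, which can be rescaled to $[0,1]$. The controls form a clock, a circuit, and a set of flows.

*Clock.* We use a deformed cube of the kind known from parametric linear programming [16], written with reflections as in [11]. Put $x_0=0$ and impose
$$
s_k^0:=x_k-x_{k-1}\ge0,\qquad s_k^1:=2^k-1-x_k-x_{k-1}\ge0\qquad(k=1,\dots,n).
$$
For $e\in\{0,1\}^n$ let $x^e$ be the point with $s_k^{e_k}=0$ for all $k$. Induction on $k$ shows three facts:

* the polytope is the convex hull of the points $x^e$;
* the map $e\mapsto x_n^e$ is a bijection onto $\{0,\dots,N-1\}$;
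* $1\le s_k^0+s_k^1\le N$.

The linear function $q(x)=\sum_k(2^k-1)s_k^0$ satisfies $q(x)-x_n^2=\sum_ks_k^0s_k^1$. Thus $q=x_n^2$ at every $x^e$.

We take the running cost $q(x)-(2t-1)x_n$. Let $j<t<j+1$. At the point $x^e$ with $x_n^e=i\ne j$, this cost exceeds the cost at the point with $x^e_n=j$ by
$$
(i-j)(i+j+1-2t)\ge2\operatorname{dist}(t,\mathbb Z).\tag{3.1}
$$
Let $\gamma(t)\ge0$ be the excess of the running cost over its minimum. The integral of the minimum is $V_0=-\sum_{j<N}j^2$.

*Circuit.* The ten states are buffers $(a,p)\in\{1,\dots,5\}\times\{0,1\}$. They are joined by the 50 edges $(a,p)\to(a',1-p)$. Such an edge is called *open* during $(j,j+1)$ if $p\equiv j\pmod 2$ and $a'=\psi_j(a)$. Otherwise it is closed.

Construct, in polynomial time, a NAND circuit with $n_g$ gates which computes from $e$ the 50 bits telling which edges are open for $j=x_n^e$. Introduce controls $b_k\in[0,1]$ for its inputs, and a control $g$ for each gate with inputs $g_1,g_2$, subject to
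$$
b_k\le s_k^0,\qquad 1-b_k\le s_k^1,\qquad \max(1-g_1,1-g_2)\le g\le\min(1,2-g_1-g_2).
$$
At $x=x^e$ the true Boolean values satisfy these constraints.

Now write an arbitrary $x$ as a convex combination of the points above, with weight $1-\lambda$ on the point $x^e$ belonging to the current $j$. Then $s_k^{e_k}\le N\lambda$, and hence $|b_k-e_k|\le N\lambda$. Each gate at most doubles the largest error. By (3.1), all circuit variables are therefore within $K\gamma(t)/(2\operatorname{dist}(t,\mathbb Z))$ of their true values, where $K=2^{n_g}N$.

*Flows.* Each edge carries a nonnegative flow, bounded by the corresponding circuit output. We require the 50 flows to sum to $1$. This completes the description of $U$. Each buffer changes by its inflow minus its outflow. Initially every buffer contains $\sigma=1/(100N)$, and the buffer $(1,0)$ contains one additional unit.

We add $\eta\,y_{(1,0)}(N)$ to the cost, where $\eta=10^{-6}/(KN)$. Up to a known constant, this term is the integral of a linear function of the flows. Thus
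$$
J=V_0+\int_0^N\gamma\,dt+\eta\,y_{(1,0)}(N).
$$

Let $v_j$ be the buffer reached from $(1,0)$ at time $j$ along open edges. By Lemma 2.2, $v_N=(1,0)$ if and only if $F$ is false. Using the exact clock and moving the additional unit along the $v_j$ gives a feasible trajectory with $y\ge\sigma$. So (H) holds with $\Gamma=100N$. If $F$ is true, this trajectory shows $V\le V_0+\eta\sigma$.

Next consider any feasible trajectory with $\int\gamma\,dt\le\eta$. Let $\Delta_j$ be the total flow through closed edges during $(j,j+1)$. Treating the times within $\sigma$ of an integer separately, we find
$$
\sum_j\Delta_j\le2\sigma N+25K\eta/\sigma\le0.03 .
$$
Let $m_j$ be the total content outside $v_j$ at time $j$, so that $m_0=9\sigma$. During $(j,j+1)$ the five open edges carry $1-\Delta_j$. Their tails receive inflow only through closed edges. Since $y\ge0$, the four open edges not starting at $v_j$ carry at most $m_j+\Delta_j$. Moreover, $v_{j+1}$ loses at most $\Delta_j$. It therefore contains at least $1-m_j-3\Delta_j$ at time $j+1$.

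The total content is $1+10\sigma$, so $m_{j+1}\le m_j+10\sigma+3\Delta_j$. This gives $m_N<1/2$ and $y_{v_N}(N)>1/2$. Consequently $V\ge V_0+\eta/2$ if $F$ is false. Polynomially many digits of $V$ distinguish the two cases, and Proposition 2.1 completes the proof. □

*Remark 3.2.* Without the constraint $y\ge0$, the value is the integral of $t\mapsto\min_{u\in U}(c+tc')^Tu$. A Riemann sum for it can be evaluated with a #P oracle. Thus the state constraints are essential for Theorem 3.1, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

## 4 Problems of Fixed Dimension

The clock and the circuit of Section 3 grow with the input. We now replace the circuit by finitely many polynomials, and the clock by finitely many oscillators.

### 4.1 Scanning Automata

**Definition 4.1.** A set $L\subset\mathbb N$ is *scannable* if there are integers $a,d\ge1$, finitely many polynomials $P_i\in\mathbb Z[M,x_1,\dots,x_d]$, and a deterministic finite automaton with the following property. For $M\ge2$ put $X=M^a$. Let $x$ run through the integer points with $|x|_\infty<X$ in lexicographic order, $x_1$ changing fastest. Then the automaton accepts the resulting word of bit vectors $([P_i(M,x)>0])_i$ if and only if $M\in L$.

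Every scannable set belongs to PSPACE.

A relation on $\mathbb N$ is called $\Delta_0$ if it is defined by a formula in $0,1,+,\cdot,\le$ whose quantifiers are bounded by polynomials. We use the following theorem of Bennett and Wrathall (see [22] and [9, Chapter V]): *a relation is $\Delta_0$ if a multitape Turing machine with a bounded number of alternations decides it in time linear in the binary length of its arguments.*

**Lemma 4.2.** *Let $R(M,j)$ be a $\Delta_0$ relation and $\mathcal A_0$ a finite automaton over $\{0,1\}$. Then the set of all $M$ for which $\mathcal A_0$ accepts $R(M,0)\cdots R(M,M-1)$ is scannable. In particular, every $\Delta_0$ set is scannable, and so is some PSPACE-complete set.*

*Proof.* For $j<M$ and $M\ge2$, all quantifier bounds in $R$ are less than $X=M^a$ for a suitable $a$. Hence $R$ has a prenex form whose quantifiers range over $\{0,\dots,X-1\}$ and whose matrix is a Boolean combination of conditions $P_i>0$. Number the quantified variables $x_1,\dots,x_{d-1}$ from the inside, and put $x_d=j$. Add polynomials which detect $x_k<0$, $x_k=X-1$, and $x_d\ge M$.

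The automaton ignores points with a negative coordinate or with $x_d\ge M$. For each quantifier it stores one bit, the disjunction or conjunction accumulated so far. When $x_1=\dots=x_k=X-1$, the $k$-th bit is passed outwards and reset. The outermost result is fed to $\mathcal A_0$. This proves the first claim. Taking $R$ independent of $j$ gives the second.

For the third, encode each permutation of Lemma 2.2 by seven bits, with zeros for the identity, and continue the sequence by zeros. Let $\mathcal A_0$ follow the point $1$ through all complete blocks and accept if it has been moved.

Encode $F$ by the number $M$ with binary digits $1F10\cdots0$. With polynomially many trailing zeros we have $M\ge7\cdot4^\nu$, and the $j$-th bit of the sequence is computable from $(M,j)$ in linear time. A linear time clock defines this bit $R(M,j)$ for all other $M$ as well. Then $R$ is $\Delta_0$, and the resulting set contains the code of $F$ exactly if $F$ is true. □

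### 4.2 Tests and Guards

Fix a scannable set $L$. Choose an integer $b\ge2a$ sufficiently large, and consider only sufficiently large $M$. Put
$$
H=M^b,\qquad N=XH^{d-1},\qquad \theta_k(s)=2\pi s/H^k\quad(k=0,\dots,d).
$$
The variable $s$ ranges over the *window* $W=[-N-1,N+1]$.

Write an integer $j$ with $|j|\le N$ as $j=\sum_{k=1}^dx_kH^{k-1}$, with digits $-H/2<x_k\le H/2$. Call $j$ *regular* if all $|x_k|<X$. The regular $j$ satisfy $|j|<N$, and in increasing order they enumerate the points of Definition 4.1.

The *letter* $\sigma_j$ of a regular $j$ is its bit vector. Otherwise $\sigma_j=\iota_k$, where $k$ is the least index with $|x_k|\ge X$. The new letters $\iota_k$ leave the state of the automaton unchanged.

The letters can be read from the phases. Define
$$
D_k=\frac{H^2}{2\pi^2}(1-\cos\theta_k)-\Big(X-\frac12\Big)^2,\qquad
\xi_k=\frac H{2\pi}\sin\theta_k,\qquad \tilde P_i=8P_i(M,\xi)-4 .
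$$
Let $\mathcal T(\iota_k)=\{D_1,\dots,D_{k-1},-D_k\}$. For a bit vector $\sigma$, let $\mathcal T(\sigma)$ consist of $D_1,\dots,D_d$ and, for each $i$, of $-\tilde P_i$ if the $i$-th bit is $1$ and of $\tilde P_i$ otherwise.

**Lemma 4.3.** *Let $|j|\le N$ and $|s-j|\le1/H$. Then all functions in $\mathcal T(\sigma_j)$ are at most $-2$. For every other letter $\sigma$, some function in $\mathcal T(\sigma)$ is at least $2$.*

*Proof.* Suppose $|x_i|<X$ for all $i<k$. Then $\theta_k\equiv2\pi(x_k+e)/H$ modulo $2\pi$, with $|e|\le2X/H$, and
$$
D_k=\Big(\frac H\pi\sin\frac{\pi(x_k+e)}H\Big)^2-\Big(X-\frac12\Big)^2 .
$$
The first square is at most $(X-0.9)^2$ if $|x_k|<X$, and at least $(X-0.1)^2$ otherwise. Hence $D_k\le-2$ or $D_k\ge2$, respectively.

If $j$ is regular, then $\xi_k=x_k+O(X/H)$ for all $k$. For large $b$ this gives $|P_i(M,\xi)-P_i(M,x)|\le1/4$. Thus $\tilde P_i\ge2$ if $P_i(M,x)>0$, and $\tilde P_i\le-2$ otherwise. Both claims follow. □

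A *guard* is a finite set of functions, called its *tests*. The guards are listed in Table 4.1. Each of them also contains the two *window tests* $\pm32s-32N-1$.

| Guard | Tests | On, within $[-N,N]$ | Off |
|---|---|---|---|
| letter $\sigma$ | $\mathcal T(\sigma)$ and $H^2(1-\cos\theta_0)-1$ | within $\delta$ of $j$, if $\sigma_j=\sigma$ | unless within $1/H$ of such a $j$ |
| copy | $H^2(1+\cos\theta_0)-1$ | within $\delta$ of $j+\frac12$ | unless within $1/H$ of some $j+\frac12$ |
| hold | $4\sin\theta_0-1$ | $[j-\frac12-\delta,\ j+\delta]$ | $[j+\frac18,\ j+\frac38]$ |
| keep | $-4\sin\theta_0-1$ | $[j-\delta,\ j+\frac12+\delta]$ | $[j+\frac58,\ j+\frac78]$ |
| in | $\pm32(s+N-\frac34)-2$ | within $\frac1{32}$ of $-N+\frac34$ | at distance $\ge\frac18$ from it |
| out | $\pm32(s-N+\frac14)-2$ | within $\frac1{32}$ of $N-\frac14$ | at distance $\ge\frac18$ from it |

*Table 4.1: The guards. Here $j$ is an integer and $\delta=1/(8H)$.*

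We allow each test $\ell$ to be replaced by a continuous function $\tilde\ell$ with $|\tilde\ell-\ell|\le1/2$ on $W$. For a guard $G$ put
$$
g_G^\circ=\max\big(0,\ \max_{\ell\in G}\tilde\ell\big).
$$
The guard is *on* where $g_G^\circ=0$, and *off* where $g_G^\circ\ge1$.

For every such replacement, the guards are on and off at least on the sets stated in the table. This follows from Lemma 4.3 and from $8x^2\le1-\cos2\pi x\le2\pi^2x^2$ for $|x|\le1/2$. By the window tests, all guards are off for $|s|\ge N+1/8$.

The number of guards and tests does not depend on $M$. Each test is either affine in $s$ or a trigonometric polynomial of fixed degree in the $\theta_k$. Its coefficients are fixed polynomials in $M$ over $\mathbb Q(\pi)$.

### 4.3 Registers

For each state $q$ of the automaton we introduce two functions $r_q,\bar r_q$, called registers. We also introduce an output $f$ and one function $g_G$ per guard. Let $q\cdot\sigma$ denote the transition, and $q_{\rm in}$ the initial state. Given a function $\lambda:W\to[8,32]$, consider the linear inequalities
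$$
\begin{aligned}
&g_G\ge0,\qquad g_G\ge\tilde\ell\quad(\ell\in G), &&\text{(4.1a)}\\
&r_{q_{\rm in}}+g_{\rm in}\ge1, &&\text{(4.1b)}\\
&\bar r_{q\cdot\sigma}-r_q+g_\sigma\ge0,\qquad r_q-\bar r_q+g_{\rm copy}\ge0, &&\text{(4.1c)}\\
&\frac{dr_q}{ds}+\lambda g_{\rm hold}\ge0,\qquad \frac{d\bar r_q}{ds}+\lambda g_{\rm keep}\ge0, &&\text{(4.1d)}\\
&f\ge0,\qquad f\ge r_q-g_{\rm out}\quad(q\text{ accepting}). &&\text{(4.1e)}
\end{aligned}
$$
Put $f^\circ=1_L(M)\,(1-g_{\rm out}^\circ)_+$.

**Lemma 4.4.**

1. *There are smooth registers $r^\circ,\bar r^\circ$ which, together with $g^\circ$ and $f^\circ$, satisfy (4.1). They take values in $[0,1]$ and vanish near the ends of $W$. Their first two derivatives are bounded independently of $M$.*
2. *Every solution of (4.1) with continuous $g,f$ and absolutely continuous registers satisfies*
$$
\int_W(f^\circ-f)_+\,ds\le2H\int_Ww\,ds,\qquad w:=\sum_G(g_G-g_G^\circ)\ge0 .\tag{4.2}
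$$

*Proof.* Let $q_j$ be the state of the automaton before it reads $\sigma_j$. The integers $\pm N$ are not regular, so we may put $q_j=q_{\rm in}$ for $j\le-N+1$ and $q_j=q_N$ for $j\ge N$. The state $q_N$ is accepting exactly if $M\in L$.

*Part 1.* Let $r^\circ$ be the unit vector of $q_j$ on $[j-\frac58,j+\frac18]$. Interpolate smoothly on $[j+\frac18,j+\frac38]$ with slopes of modulus at most $8$, and put $\bar r^\circ(s)=r^\circ(s+\frac12)$. Both vectors are constant for $s\ge N+\frac12$ and for $s\le-N-\frac12$. There we cut them off to zero, with the same bound on the slopes.

An inequality in (4.1b–e) holds automatically where its guard is off. At all other points it holds by Table 4.1:

* Near $j$, the vectors $r^\circ,\bar r^\circ$ represent $q_j$ and $q_{j+1}=q_j\cdot\sigma_j$.
* Near $j+\frac12$, both represent $q_{j+1}$.
* A register varies only where its guard in (4.1d) is off.
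* Where "in" or "out" is not off, $r^\circ$ represents $q_{\rm in}$ or $q_N$, respectively.

*Part 2.* We may assume $M\in L$. Put $E=\int_Ww\,ds$. Consider the disjoint intervals of radius $\delta$ around $-N+\frac34$ and around $j$ and $j+\frac12$ for $|j|<N$. In each of them choose a point where $w$ is at most its mean. Call these points $s_{\rm in}$, $s_j$, $s_{j+1/2}$. The values of $w$ at all of them sum to at most $E/(2\delta)=4HE$.

Where a guard is on, $g_G\le w$. Hence
$$
r_{q_{\rm in}}(s_{\rm in})\ge1-w(s_{\rm in}),\qquad \bar r_{q_{j+1}}(s_j)\ge r_{q_j}(s_j)-w(s_j),
$$
$$
r_{q_{j+1}}(s_{j+1/2})\ge\bar r_{q_{j+1}}(s_{j+1/2})-w(s_{j+1/2}).
$$
Between consecutive points, and from $s_{N-1/2}$ to $N$, the relevant guard in (4.1d) is on. The register in question therefore decreases at a rate of at most $32w$. Chaining these inequalities gives
$$
r_{q_N}(s)\ge1-(4H+32)E\ge1-5HE\qquad\text{for } N-\tfrac38\le s\le N-\tfrac18 .
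$$
On this interval (4.1e) yields $f\ge f^\circ-5HE-w$. Outside it, $f^\circ=0$. Integration proves (4.2). □

### 4.4 Constant Coefficients

**Theorem 4.5.** *There are fixed numbers of states, controls, and state constraints for which the value problem under (H) is PSPACE-complete, even if $\kappa=0$, all data are constant in time, and $U$ is a box. The horizon $T$ is part of the input, in binary.*

*Proof.* Let $L$ be scannable and PSPACE-complete. Given $M$, take $t=s+N+1$, $T=2N+2$, and $\lambda=8$.

The tests are linear combinations of $1$, $s$, and a fixed number of sines and cosines of constant frequency. These functions solve an uncontrolled linear system consisting of a double integrator and plane rotations. Round its frequencies and initial values, and the coefficients of the tests, to rationals with $O(\log M)$ bits, so that each test changes by at most $1/2$ on $W$.

Add the registers as double integrators starting at rest at zero. Add $g_G$ and $f$ as single integrators with free initial values. Choose the control box, of size polynomial in $M$, large enough for the solution in Lemma 4.4.1. Then (4.1) is a system of time invariant state constraints. Zero registers and large constant $g,f$ satisfy it strictly, and (H) holds with $\Gamma$ polynomial in $M$.

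Take the cost $\int(\sum_Gg_G+\eta f)\,dt$ with $0\le\eta\le1/(2H)$. By Lemma 4.4, the optimal value is $\int(\sum_Gg_G^\circ+\eta f^\circ)\,dt$. The values for $\eta=0$ and $\eta=1/(2H)$ agree if $M\notin L$, and differ by at least $1/(32H)$ if $M\in L$. Proposition 2.1 gives the upper bound. □

## 5 A Single Problem

**Theorem 5.1.** *Let $L$ be scannable. There are integers $c,M_0$ and a problem (2.1) with $T=1/(M_0-\frac12)$ and data in $\mathbb Q(\pi)$, of the following form.*

* *The dynamics consists of single integrators, double integrators, and two constant states. One constant state has a prescribed value $\vartheta\in[0,T]$.*
* *We have $U=[-1,1]^{n_u}$, and time occurs explicitly only in the state constraints.*
* *Hypothesis (H) holds for all $\vartheta\in[0,T]$ and $\kappa\in[0,1]$.*

*With $t_M=T-1/(M-\frac12)$, the following statements hold for all $M\ge M_0$.*

1. *Let $\vartheta=T$ and $0\le\kappa\le1$. For every $M^{-2c}$-optimal trajectory, $y_1(t_{M+1})-y_1(t_M)$ is at least $\frac23M^{-c}$ if $M\in L$, and at most $\frac13M^{-c}$ otherwise.*
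2. *Let $\vartheta=T$ and $\kappa=0$. In every optimal trajectory, the first state constraint is active throughout $[t_M,t_{M+1}]$ if and only if $M\notin L$.*
3. *Let $\kappa=0$ and $\tilde V(\vartheta)=V(\vartheta)-\frac12(T-\vartheta)^2$. Then $\tilde V(t_{M+1})-\tilde V(t_M)$ is at least $M^{-c}$ if $M\in L$, and zero otherwise.*

The proof occupies Sections 5.1 and 5.2. We choose large integers $p$, then $\beta$, and finally $M_0$. Constants, including those in $O(\cdot)$, may depend on $L,p,\beta$, but not on $M$ or $M_0$.

### 5.1 Construction

**Accelerating phases.** Put $\rho=T-t$ and $\tau=1/\rho$. On $[t_M,t_{M+1}]$, the variable $\tau$ runs through $[M-\frac12,M+\frac12]$. For $p>bd$ and $k=0,\dots,d$ define
$$
D=2^{p+1}(p+1)!,\qquad \Theta_k(\tau)=\frac{2\pi D\,\tau^{p+1-bk}}{p+1-bk},\qquad S(\tau)=\frac{D\tau^p}{2\pi}\sin2\pi\tau .
$$
Then $\Theta_k(\tau)\in2\pi\mathbb Z$ whenever $2\tau$ is an integer. In every test replace $M,s,\theta_k$ by $\tau,S(\tau),\Theta_k(\tau)$. Add the test $-4\cos2\pi\tau$ to every guard. This defines the functions $g_G^\circ$ on all of $[0,T)$, without reference to $M$.

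Near $\tau=M$ we use the coordinate $s=DM^p(\tau-M)$. Let $W_M$ be the time interval on which $|s|\le N+1$. For $|s|\le3N$, Taylor's formula gives
$$
\Theta_k-\Theta_k(M)=\theta_k(s)+O(N^2M^{-p}),\qquad S=s+O(N^2M^{-p}),\qquad \tau=M+O(NM^{-p}).
$$
The original tests and $N$ do not depend on $p$. For large $p$, the new tests therefore differ from the original ones by at most $1/2$ on this range. The added test is negative there. Hence Lemma 4.4 applies on each $W_M$.

Outside the windows all guards are off. Indeed:

* For $N+1\le|s|\le3N$, this follows from the window tests.
* For $|s|\ge3N$ and $|\tau-M|\le\frac13$, we have $|S|\ge0.4|s|\ge1.2N$, so the window tests apply again.
* For $\frac13\le|\tau-M|\le\frac12$, the added test gives $g_G^\circ\ge2$.

We need one further guard, called "rest", whose only test is $2\cos2\pi\tau$. It is off on the windows, and on for $\frac13\le|\tau-M|\le\frac12$. Let $n_G$ be the total number of guards.

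**Oscillators.** Every test now has the form $\operatorname{Re}\sum_\Phi a_\Phi(\tau)e^{i\Phi}$ with polynomials $a_\Phi$. Here $\Phi$ runs through a finite set of integer combinations of $2\pi\tau$ and the $\Theta_k$, including $0$. Put
$$
\nu=p+3,\qquad \alpha=5\nu+1,\qquad \gamma=b+1,\qquad z_\Phi^*=\rho^\alpha e^{i\Phi}.
$$
The time derivative $\dot\Phi$ is a polynomial in $\tau$ of degree at most $p+2$. So the derivatives of $z_\Phi^*$ up to order four are $O(\rho^{\nu+1})$.

Let $z_\Phi$ be a complex double integrator, that is, a pair of real ones, with the same initial value and velocity as $z_\Phi^*$. At $t=0$ we have $\Phi\in\pi\mathbb Z$, so the components of these data lie in $\mathbb Q(\pi)$. Let $\zeta$ be a constant state with free value, like the Chebyshev variable in [20]. We impose
$$
|\operatorname{Re}e_\Phi|\le\zeta,\quad|\operatorname{Im}e_\Phi|\le\zeta,\qquad e_\Phi:=\rho^\nu\big(\dot z_\Phi+\alpha z_\Phi/\rho-i\dot\Phi z_\Phi\big).\tag{5.1}
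$$
For a test $\ell$ write $\ell[z]=\operatorname{Re}\sum_\Phi a_\Phi(\tau)\rho^{-\alpha}z_\Phi$.

**Remaining states and constraints.** The registers are double integrators starting at rest at zero. The $g_G$ and $f$ are single integrators with free initial values. Moreover, $\dot y_1=f$ and $y_1(0)=0$. We impose a scaled form of (4.1), with $f\ge0$ counted as the first state constraint:
$$
\begin{aligned}
&f\ge0,\qquad f\ge\rho^\gamma(r_q-g_{\rm out})\quad(q\text{ accepting}),\\
&g_G\ge0,\qquad g_G\ge\rho^\beta\ell[z]\quad(\ell\in G),\qquad r_{q_{\rm in}}+g_{\rm in}\ge\rho^\beta,\\
&\bar r_{q\cdot\sigma}-r_q+g_\sigma\ge0,\qquad r_q-\bar r_q+g_{\rm copy}\ge0,\\
&\rho^{p+1}(\rho\dot r_q+\beta r_q)+16D\,g_{\rm hold}\ge0,\qquad \rho^{p+1}(\rho\dot{\bar r}_q+\beta\bar r_q)+16D\,g_{\rm keep}\ge0 .
\end{aligned}\tag{5.2}
$$
From now on $r$ denotes the vector of all registers. We also require
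$$
|r|_\infty\le g_{\rm rest},\qquad \rho^\nu|\dot r|_\infty\le g_{\rm rest},\qquad f\ge t-\vartheta .\tag{5.3}
$$
For large $\beta$, (5.1)–(5.3) are linear state constraints with polynomial coefficients. The last one is redundant for $\vartheta=T$.

The controls are $u=(\ddot z,v)$ with $v=(\ddot r,\dot g,\dot f)$, and the cost is
$$
J=\int_0^T\Big((n_G+2)\zeta+\sum_Gg_G+f+\kappa|u|^2\Big)\,dt .
$$

The choice $z=z^*$, $\zeta=1$, $r=0$, $g_G=f=2$ is strictly feasible. A bound on $J$ bounds all free initial values. Hence an optimal trajectory exists by weak compactness, and (H) holds.

**Reference trajectory.** On each window take $r^\circ,f^\circ$ from Lemma 4.4, and extend them by zero. Put
$$
\zeta^*=0,\qquad r^*=\rho^\beta r^\circ,\qquad g^*=\rho^\beta g^\circ,\qquad f^*=\rho^{\beta+\gamma}f^\circ .
$$
If $z=z^*$, then on $W_M$ the constraints (5.2), apart from those for $g_{\rm rest}$, are precisely (4.1) for the functions $\rho^{-\beta}r$, $\rho^{-\beta}g$, $\rho^{-\beta-\gamma}f$, with $\lambda=16(\tau/M)^p\in[8,32]$. Thus the reference trajectory satisfies (5.2) on the windows. Between them it does so because the guards of Table 4.1 are off.

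For $\vartheta=T$ it also satisfies (5.3). Indeed, on the windows we have $g^*_{\rm rest}\ge\rho^\beta\ge|r^*|_\infty$ and $\rho^\nu|\dot r^*|=O(\rho^{\beta+1})$, and elsewhere $r^*=0$.

Differentiating $r^\circ,g^\circ,f^\circ$ with respect to $t$ loses only powers of $\rho$ that are independent of $\beta$. For large $\beta$ we therefore have
$$
|v^*|=O(\rho^{0.9\beta}).\tag{5.4}
$$
In particular, the control bounds hold.

Finally, $ds/dt=DM^p\tau^2$, and so
$$
\int_{t_M}^{t_{M+1}}f^*\,dt=1_L(M)\,\omega_M,\qquad \omega_M:=\int_{W_M}\rho^{\beta+\gamma}(1-g_{\rm out}^\circ)_+\,dt\asymp M^{1-c},\tag{5.5}
$$
where $c=\beta+\gamma+p+3$. Thus $\omega_M\ge M^{-c}$ for $M\ge M_0$.

### 5.2 Nearly Optimal Trajectories

**Step 1: the oscillators may be assumed exact.** Consider any feasible trajectory. We have
$$
\frac d{dt}\big(\rho^{-\alpha}e^{-i\Phi}z_\Phi\big)=\rho^{-\alpha-\nu}e^{-i\Phi}e_\Phi .
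$$
Together with (5.1), this gives $|z_\Phi-z_\Phi^*|\le2\zeta\rho^{-\nu}$. For large $\beta$ and $M_0$ it follows that $\rho^\beta|\ell[z]-\ell[z^*]|\le\zeta$ for every test.

Replace $(z,\zeta,g_G)$ by $(z^*,0,g_G+\zeta)$. All constraints are monotone in $g$, so the new trajectory is feasible. By convexity and two integrations by parts,
$$
\int_0^T\big(|\ddot z^*|^2-|\ddot z|^2\big)\,dt\le2\int_0^T\ddot z^*\cdot(\ddot z^*-\ddot z)\,dt=2\int_0^T(z^*)^{(4)}\cdot(z^*-z)\,dt\le\operatorname{const}\,\zeta T^2\le\zeta T .
$$
The boundary terms vanish at $0$ by the initial conditions, and at $T$ by the decay of $z^*$. The linear part of the cost decreases by $2\zeta T$. Hence the replacement does not increase $J$.

It leaves $f$ and $y_1$ unchanged. We may therefore assume $z=z^*$ and $\zeta=0$.

**Step 2: linear growth of the cost.** Now $g_G\ge g_G^*$ for every guard. Put $w=\sum_G(g_G-g_G^*)$. On each window the scaling factors are constant up to a bounded ratio, so (4.2) gives
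$$
\int_{W_M}(f^*-f)_+\,dt\le\operatorname{const}\,M^{b-\gamma}\int_{W_M}w\,dt\le\frac14\int_{W_M}w\,dt .
$$
Outside the windows, $f\ge0=f^*$. For every interval $I$ whose endpoints lie outside the windows, we conclude
$$
\int_I(w+f-f^*)\,dt\ge\frac12\int_I\big(w+|f-f^*|\big)\,dt .\tag{5.6}
$$

Let $\kappa=0$ and $\vartheta=T$. By (5.6), the reference trajectory is optimal, and every optimal trajectory has $f=f^*$. This proves statement 2.

Let $\kappa=0$ and $\vartheta=t_M$. Use (5.6) on $[0,t_M]$, and $w\ge0$, $f\ge t-t_M$ on $[t_M,T]$. This proves "$\ge$" in
$$
\tilde V(t_M)=\int_0^T\sum_Gg_G^*\,dt+\int_0^{t_M}f^*\,dt .\tag{5.7}
$$
Equality is attained by the reference trajectory with $f=\max(f^*,t-t_M)$. To see this, note that the first window after $t_M$ lies at a distance of order $M^{-2}$, while $f^*\le\rho^\beta$. So $f^*\le t-t_M$ after $t_M$. Statement 3 follows from (5.5) and (5.7).

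**Step 3: localization.** For $\kappa>0$ the reference trajectory need not be optimal. The quadratic cost of early windows is much larger than the contribution of a late window. A single comparison on $[0,T]$ is therefore not sufficient, and we compare on successive tails.

Let $\vartheta=T$, and consider an $\varepsilon$-optimal trajectory. Put
$$
E(t)=\int_t^T\big(w+|f-f^*|\big)\,dt',\qquad \eta_M=M^{-3\beta/2}.
$$
We claim that
$$
\varepsilon\le\eta_M\quad\Longrightarrow\quad E(t_M)\le8\eta_M .\tag{5.8}
$$

For $M=M_0$ we have $t_M=0$. Comparison with the reference trajectory, using (5.4) and (5.6), gives $\frac12E(0)\le\varepsilon+\int_0^T|v^*|^2dt\le2\eta_{M_0}$.

Assume (5.8) for $M$, and let $\varepsilon\le\eta_{M+1}$. The times with $M+\frac13\le\tau\le M+\frac25$ form an interval whose length is of order $M^{-2}$. It therefore contains a point $t'$ with
$$
e:=w(t')+f(t')=O(M^2\eta_M).
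$$
The guard "rest" is on at $t'$. Hence (5.3) gives $|r(t')|_\infty\le e$ and $|\dot r(t')|=O(e/h)$, where $h=M^{-\nu}$. Note that $t'+h<t_{M+1}$.

We build a competitor $(\tilde r,\tilde g,\tilde f)$. It equals the given trajectory before $t'$ and the reference trajectory after $t'+h$. On $[t',t'+h]$ it is defined as follows.

* $\tilde r$ is the cubic joining $(r(t'),\dot r(t'))$ to $(0,0)$. Its $k$-th derivative is $O(e/h^k)$ for $k=0,1,2$.
* $\tilde f$ and the differences $\tilde g_G-g_G^*$ for $G\ne\text{rest}$ decrease linearly to zero.
* $\tilde g_{\rm rest}$ is the maximum of $|\tilde r|_\infty$, $\rho^\nu|\dot{\tilde r}|_\infty$, and the linear function decreasing from $g_{\rm rest}(t')$ to zero.

The state $y_1$ is obtained by integration and enters neither the constraints nor the cost. All states are continuous, and (5.3) holds.

On $[t',t'+h]$ we have $g_G^*\ge2\rho^\beta$ for $G\ne\text{rest}$. The register terms in (5.2) are $O(Me)$, which is less than $\rho^\beta$ for large $\beta$ and $M_0$. Thus (5.2) holds too.

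For large $\beta$ we have $e/h^2=O(M^{-0.9\beta})$. Together with (5.4), this gives $|\tilde v|=O(M^{-0.9\beta})$ on $[t',T]$. So the competitor is feasible. With $\tilde w=\sum_G(\tilde g_G-g^*_G)$, and since $\nu\ge3$,
$$
\int_{t'}^T\big(\tilde w+\tilde f-f^*+\kappa|\tilde v|^2\big)\,dt=O(he)+O(M^{-1.8\beta})\le\eta_M .
$$
Both trajectories have the same oscillator controls. Hence $\varepsilon$-optimality and (5.6) imply $\frac12E(t')\le\varepsilon+\eta_M$. It follows that $E(t_{M+1})\le4\eta_M\le8\eta_{M+1}$, which proves (5.8).

Finally, $M^{-2c}\le\eta_M$, and $8\eta_M\le\frac13M^{-c}$ if $\beta>2(\gamma+p+3)$ and $M_0$ is large. By (5.5) and (5.8), every $M^{-2c}$-optimal trajectory satisfies
$$
\big|y_1(t_{M+1})-y_1(t_M)-1_L(M)\,\omega_M\big|\le\tfrac13M^{-c}.
$$
This gives statement 1 and completes the proof of Theorem 5.1. □

### 5.3 Consequences for Numerical Methods

We say that a deterministic algorithm *evaluates* a fixed problem in time $\mathcal W(n)$ if the following holds. For every $n$ there is a $2^{-n}$-optimal trajectory such that the algorithm, given $n$ and a rational $t$ with $O(n)$ bits, returns $y(t)$ up to $2^{-n}$ in $\mathcal W(n)$ bit operations. No mesh or other explicit representation is required.

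**Corollary 5.2.** *Each of the following statements holds for a suitable problem of the form in Theorem 5.1.*

1. *For $\vartheta=T$ and any fixed $\kappa\in[0,1]$, the problem cannot be evaluated in time polynomial in $n$, unless P = PSPACE. For $\kappa=0$, computing $n$ digits of $V(\vartheta)$ for given rational $\vartheta$ is PSPACE-complete. So is deciding, given $M$, the activity question in Theorem 5.1.2.*
2. *For $\vartheta=T$ and any fixed $\kappa\in[0,1]$, the problem cannot be evaluated in time $2^{o(n/\log n)}$, unless the exponential time hypothesis fails.*
3. *Suppose that some set of unary words lies in PSPACE but not in P. Then for $\kappa=0$ and one of the choices $\vartheta=0$, $\vartheta=T$, the single real number $V$ cannot be computed to $n$ digits in polynomial time.*

*Proof.* For statement 1, take a PSPACE-complete scannable set. By Theorem 5.1, two evaluations, or two optimal values, with $n=O(\log M)$ decide whether $M\in L$. The upper bound for $V$ is Proposition 2.1.

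For statement 2, encode a 3-CNF formula with $m$ clauses by a number with $O(m\log m)$ bits. A machine can guess an assignment, choose a clause universally, and check it in linear time. So satisfiability gives a $\Delta_0$ set, which is scannable. An evaluation in time $2^{o(n/\log n)}$ would decide it in time $2^{o(m)}$. This contradicts the exponential time hypothesis, which by [10] may equivalently be stated in terms of the number of clauses.

For statement 3, let $\mathcal S$ be the unary set, and reduce the word $1^k$ to a quantified formula. Put $M_k=2^{k^l}$ with $l$ large. As in Lemma 4.2, let $R(M_k,\cdot)$ be the coded permutation sequence of this formula for $k\ge2$, and let $R(M,\cdot)=0$ for all other $M$. Then $R$ is computable in linear time, and $L=\{M_k:k\ge2,\ 1^k\in\mathcal S\}$ is scannable. Step 2 gives
$$
\tilde V(T)-\tilde V(0)=\sum_{M\in L,\ M\ge M_0}\omega_M .
$$

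Each $\omega_M$ can be computed in time polynomial in $\log M$ and the number of digits. Indeed, its integrand has three nonzero pieces, built from powers of $\tau$ and $\sin2\pi\tau$. Their endpoints are found by bisection, and the integrals from Taylor series at $\tau=M$.

By (5.5), for large $k$ the number $\omega_{M_k}$ exceeds three times the sum of all later $\omega_{M_{k'}}$. The terms of the sum up to $M_k$ can therefore be identified one after another from $O(k^l)$ digits. If both $V(0)$ and $V(T)$ were computable in polynomial time, then $\mathcal S$ would lie in P. □

*Remark 5.3.* With $t$ as an additional state, the problem of Theorem 5.1 has the form considered in [20], with separate control and state constraints. Let $m$ be the number of its inequalities. By weak duality, a point of the central path with duality gap parameter $\mu$ is $mT\mu$-optimal. Unless P = PSPACE, no method can therefore evaluate such points of the problem in Corollary 5.2.1, to accuracy $\mu$, with total work polynomial in $\log(1/\mu)$. This holds for every choice of stepsize control, mesh refinement, and linear solver.

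*Remark 5.4.* Allowing violations of the state constraints of size $\varepsilon$ does not help. A convex combination with the strictly feasible trajectory removes them at the price of an $O(\varepsilon)$ change. In the other direction, dynamic programming on the grid of Proposition 2.1 solves any fixed problem in time $2^{O(n)}$. The exponent in Corollary 5.2.2 is thus sharp up to the factor $\log n$.

## Conclusion

Computing the optimal value of a strictly feasible linear control problem with state constraints to a given number of digits is PSPACE-complete. This is true for separated programs with ten states, and for time invariant problems of fixed dimensions with a horizon given in binary. If the state constraints depend polynomially on time, the difficulty already appears in one fixed problem. For the evaluation of trajectories it persists when the cost is strictly convex in the control.

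Convexity, analytic data, and strict feasibility therefore do not suffice for a complexity bound polynomial in the number of digits, unless P = PSPACE. Such a bound needs further hypotheses which exclude degenerations like the one in (5.1). Our examples are artificial, and we have not tried to minimize their dimensions. They give no lower bound for particular applications such as the windshear problem.
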